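# The optimal exponent of certification in global Lipschitz optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to find and certify an $\varepsilon$-maximizer of a Lipschitz function of $d\ge2$ variables. Bouttier, Cesari, Ducoffe and Gerchinovitz bounded this number by a sum of packing numbers. Up to constants, their sum is the cost of covering the domain by exclusion balls, when a ball with relative margin $m$ costs $m^{-(d-1)}$. We give an algorithm that stays within four times their bound and lowers this exponent, up to logarithms and an unavoidable additive cost for finding a near-maximizer. The new exponent is $(d-1)/2$ for every norm and $\lfloor (d-1)^2/4\rfloor/(d-1)$ for the Euclidean norm. The Euclidean exponent is optimal in every dimension, even for randomized algorithms.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a known compact convex set with more than one point. A learner evaluates an unknown function $f\colon\mathcal X\to\mathbb R$ at points of its choice. It must find a nearly optimal point and prove that this point is nearly optimal. Our subject is the cost of the second task.

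### 1.1 Setting: search and certification

**Assumption 1.1.** The function $f$ is $L$-Lipschitz for a known constant $L$ and a known norm $\|\cdot\|$.

We rescale $f$ so that $L=1$. The smallest Lipschitz constant $\mathrm{Lip}(f)$ may equal $1$. Write $\Delta=\max f-f$ and $\varepsilon_0=\operatorname{diam}\mathcal X$, and let $B(y,r)$ denote a closed ball.

**Protocol.** After its $n$-th query, an algorithm recommends a point $x_n^\star\in\mathcal X$. A *certified* algorithm also outputs a number $\xi_n$, which must satisfy $\Delta(x_n^\star)\le\xi_n$ for every $1$-Lipschitz objective. If the algorithm is randomized, this must hold for every value of its random seed. The search and certification times are
$$\zeta(A,f,\varepsilon)=\inf\{n:\Delta(x_n^\star)\le\varepsilon\},\qquad \sigma(A,f,\varepsilon)=\inf\{n:\xi_n\le\varepsilon\}.$$

**The Piyavskii–Shubert bound.** Given queries $x_1,\dots,x_n$, let
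$$\widehat f_n(x)=\min_{i\le n}\{f(x_i)+\|x-x_i\|\},\qquad f_n^\star=\max_{i\le n}f(x_i),\qquad \xi_n=\max_{\mathcal X}\widehat f_n-f_n^\star.\tag{1}$$
Then $\xi_n$ is a valid certificate for the best query. It is non-increasing and at most $\varepsilon_0$. The Piyavskii–Shubert algorithm (PS) [11, 12] next queries a maximizer of $\widehat f_n$. The main theorem of Bouttier et al. [3] states that, for $\varepsilon\in(0,\varepsilon_0)$,
$$\sigma(\mathrm{PS},f,\varepsilon)\le S_{\rm C}(f,\varepsilon):=\mathcal N(\{\Delta\le\varepsilon\},\varepsilon)+\sum_{k=1}^{K}\mathcal N(\{\varepsilon_k<\Delta\le\varepsilon_{k-1}\},\varepsilon_k).\tag{2}$$
Here $K=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$, $\varepsilon_k=2^{-k}\varepsilon_0$ for $k<K$, and $\varepsilon_K=\varepsilon$. The packing number $\mathcal N(Y,a)$ is the largest size of a subset of $Y$ with pairwise distances greater than $a$.

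**Open questions.** The known lower bounds [2, 13] match (2) only up to a factor that diverges as $\mathrm{Lip}(f)\to1$. The case $\mathrm{Lip}(f)=1$, $d\ge2$, is left open in [3]. There, a few well-placed queries may certify a function whose $S_{\rm C}$ is large. We ask how much of this saving is available to an algorithm that does not know $f$.

### 1.2 Outline and main contributions

The *exclusion ball* at $y\in\mathcal X$ is $B(y,\Delta(y)+\varepsilon)$. Let $N(f,\varepsilon)$ be the least number of exclusion balls that cover $\mathcal X$. Every certified algorithm needs at least $N(f,\varepsilon)-1$ queries. Charging each ball for the precision with which it is used gives
$$H_s(f,\varepsilon)=\inf\Big\{\sum_i m_i^{-s}\ :\ \mathcal X\subset\bigcup_iB\big(y_i,(1-m_i)(\Delta(y_i)+\varepsilon)\big)\Big\},\qquad s\ge0.$$
The infimum is over finite families of centers $y_i\in\mathcal X$ and *margins* $m_i\in(0,1]$. Put
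$$\kappa_d=\frac{\lfloor(d-1)^2/4\rfloor}{d-1},\qquad \kappa=\begin{cases}\kappa_d&\text{for the Euclidean norm,}\\ (d-1)/2&\text{for any other norm.}\end{cases}$$
For $d=2,3,4,5$, the values of $\kappa_d$ are $0,\frac12,\frac23,1$.

Section 2 builds a certified algorithm $A$ around an arbitrary search algorithm $A_0$, which may be PS itself. Our results are as follows.

- Sections 3.1 and 3.2 prove, for all $\varepsilon\in(0,\varepsilon_0)$ at once,
$$\sigma(A,f,\varepsilon)\le4\min\Big\{S_{\rm C}(f,\varepsilon),\ \ \zeta(A_0,f,\varepsilon/8)+C\log^6(2\varepsilon_0/\varepsilon)\,H_\kappa(f,\varepsilon/16)\Big\}.\tag{3}$$
- Section 3.3 shows that, on the Euclidean ball, the exponent $\kappa_d$ cannot be lowered and the search term cannot be removed.
- Section 3.4 shows that $S_{\rm C}(f,\varepsilon)$ is of order $H_{d-1}(f,\varepsilon/16)$, so that (3) replaces the exponent $d-1$ by $\kappa$. It also shows that PS alone does not satisfy (3).

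We count evaluations only, and make no claim about running time.

### 1.3 Recurring notation

The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Logarithms are in base $2$.

The quantity $H_s(f,\varepsilon)$ is non-decreasing in $s$ and non-increasing in $\varepsilon$. For $0<\varepsilon\le\varepsilon_0$,
$$N(f,\varepsilon)\le H_s(f,\varepsilon)\le(4\varepsilon_0/\varepsilon)^s\,N(f,\varepsilon/2).\tag{4}$$
For the second inequality, take $m_i=(\varepsilon/2)/(\Delta(y_i)+\varepsilon)$.

## 2 The algorithm

To verify that $f\le v$, we maintain a set $P$ of points at which the bound is not yet proved. We also maintain a set of guesses for balls that one query could exclude. We look for a ball that contains many of the points and lies inside many of the guesses. A query at its center then either settles those points or refutes those guesses.

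For a finite nonempty set $P\subset\mathcal X$ and a finite nonempty family $\mathcal B$ of balls $(y,\rho)\in\mathcal X\times(0,\infty)$, define
$$\theta(P,\mathcal B)=\max_{z\in\mathcal X,\ \varrho\ge0}\min\left\{\frac{|P\cap B(z,\varrho)|}{|P|},\ \frac{|\{(y,\rho)\in\mathcal B:\|y-z\|+\varrho\le\rho\}|}{|\mathcal B|}\right\}.$$
The maximum exists because only finitely many values occur.

**Algorithm 1: Verify$(v,\eta)$, for $0<\eta\le\varepsilon_0$.**

Let $G$ be a maximal $\eta$-separated subset of $\mathcal X$, and write $r(z)=v-\eta-f(z)$. Set $P=G$. Let $\mathcal C$ be the set of all *candidates* $b=(y,\rho,m)$ with
$$y\in G,\qquad \rho\in\{\eta,2\eta,\dots\},\ \ \rho\le5\varepsilon_0,\qquad m\in\{\tfrac12,\tfrac14,\dots\},\ \ m\ge\frac{\eta}{10\varepsilon_0}.$$
While $P\neq\emptyset$:

1. Compute the loads $w(b)=|P\cap B(y,(1-m)\rho)|$ for $b\in\mathcal C$. If none is positive, give up.
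2. Choose $b=(y,\rho,m)\in\mathcal C$ maximizing $m^\kappa w(b)$, and set $j=\lfloor\log w(b)\rfloor$. Let $\mathcal B_{m,j}$ consist of the balls of the candidates in $\mathcal C$ with margin $m$ and load at least $2^j$.
3. Choose $(z,\varrho)$ attaining $\theta(P,\mathcal B_{m,j})$, and query $z$.
4. Delete from $P$ every $x$ with $\|x-z\|\le r(z)$. Delete from $\mathcal C$ every $(y,\rho,m)$ with $\rho>r(z)+\|y-z\|$.

**Algorithm 2: the certified algorithm $A$.**

After every evaluation, recommend the best point seen and output the certificate (1), computed from all evaluations so far. Write $f^\star$ and $\xi$ for the current best value and certificate. Repeat the following cycle.

1. Make the next query of a separate run of PS.
2. Make the next query of a separate run of $A_0$, and evaluate $f$ at its recommendation.
3. In the first cycle, and in any cycle where $\xi\le\frac34\bar\xi$, set $(\bar f,\bar\xi)=(f^\star,\xi)$ and start a fresh run of Verify$(\bar f+\bar\xi/2,\ \bar\xi/80)$.
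4. Make the next query of the current run of Verify, if it has one.

Steps 3 and 4 are skipped once $\xi=0$. Each cycle uses at most four evaluations, and the algorithm does not need to know $\varepsilon$.

## 3 Error bounds

### 3.1 Geometric lemmas

The next lemma guarantees that the queries of Algorithm 1 make progress.

**Lemma 3.1.** *Let $m\in(0,\frac12]$. Suppose that a fraction $p$ of the pairs $(x,(y,\rho))\in P\times\mathcal B$ satisfy $\|x-y\|\le(1-m)\rho$. Then*
$$p\le C\,m^{-\kappa}\log^2(2/m)\,\theta(P,\mathcal B).$$

We prove it at the end of this subsection. Write $\theta=\theta(P,\mathcal B)$, $a=\theta|P|$ and $a'=\theta|\mathcal B|$, so that
$$a|\mathcal B|=a'|P|=\theta|P||\mathcal B|.$$
Call the pairs counted in the lemma *edges*.

Let $F$ be a set of edges with a common ball, and $F'$ a set of edges with a common point. We call them *linked* if some $z\in\mathcal X$ satisfies
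$$\|x_1-z\|+\|z-y_2\|\le\rho_2\tag{5}$$
for every point $x_1$ occurring in $F$ and every ball $(y_2,\rho_2)$ occurring in $F'$. Taking $\varrho=\max\|x_1-z\|$ in the definition of $\theta$ shows that
$$F,F'\text{ linked}\quad\Longrightarrow\quad |F|\le a\ \text{ or }\ |F'|\le a'.\tag{6}$$

An edge $e=(x,(y,\rho))$ has *length* $\ell=\|y-x\|$. For $t\in(0,2)$, let $E_t$ be the set of edges with
$$(1+t)\ell\le\rho<(1+3t/2)\ell.$$
Such an edge has a *direction* $u(e)=(y-x)/\ell$. Within a subset of $E_t$, the *row* of $e$ consists of the edges with the same ball as $e$. The *column* of $e$ consists of the edges with the same point and length at least $\ell$.

**Lemma 3.2.** *Let $e\in E_t$ have direction $u_0$. Let $F$ and $F'$ be nonempty subsets of its row and its column, with sets of directions $U$ and $U'$. They are linked in each of the following cases.*

1. *$\|2u-u_0\|\le1+t/2$ for all $u\in U\cup U'$.*
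2. *The norm is Euclidean, $U$ and $U'$ have diameters at most $\delta>0$ and $\delta'>0$, and*
$$\langle u_1-u_0,\,u_2-u_0\rangle+2\delta\delta'\le t/2\qquad\text{for all }u_1\in U,\ u_2\in U'.\tag{7}$$

*Proof.* Write $e=(x,(y,\rho))$, with length $\ell$. Take an edge of $F$ and an edge of $F'$, with lengths $\ell_1,\ell_2$ and directions $u_1,u_2$. Then
$$x_1=x+\ell(u_0-u_1)+(\ell-\ell_1)u_1,\qquad y_2=x+\ell u_2+(\ell_2-\ell)u_2.$$
The definitions give $|\ell-\ell_1|\le t\ell/2$, $\ell_2\ge\ell$ and $\rho_2\ge\ell_2+t\ell$. Hence $z=x+\ell q$ satisfies (5) whenever
$$\|q-(u_0-u_1)\|+\|u_2-q\|\le1+t/2\qquad\text{for all }u_1\in U,\ u_2\in U'.\tag{8}$$

In case 1, take $q=u_0/2$. Then (8) holds, and $z=(x+y)/2\in\mathcal X$.

In case 2, put $\mu=\delta/(\delta+\delta')$. Fix $\bar u_1\in U$ and $\bar u_2\in U'$, and take $q=(1-\mu)(u_0-\bar u_1)+\mu\bar u_2$. Given $u_1,u_2$, set
$$D=u_1+u_2-u_0,\qquad g=q-(1-\mu)(u_0-u_1)-\mu u_2.$$
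Then $\|g\|\le(1-\mu)\delta+\mu\delta'$, which gives $\|g\|^2\le4\mu(1-\mu)\delta\delta'$. The two vectors in (8) are $\mu D+g$ and $(1-\mu)D-g$. By Cauchy–Schwarz, the square of the left side of (8) is at most
$$\frac{\|\mu D+g\|^2}{\mu}+\frac{\|(1-\mu)D-g\|^2}{1-\mu}=\|D\|^2+\frac{\|g\|^2}{\mu(1-\mu)}\le\|D\|^2+4\delta\delta'.$$
Since the $u_i$ are unit vectors, $\|D\|^2=1+2\langle u_1-u_0,u_2-u_0\rangle$. By (7) the square is at most $1+t$, which proves (8). Finally, replace $z$ by its projection onto the convex set $\mathcal X$. This increases neither distance in (5). ∎

For a general norm we use a theorem of Arya, da Fonseca and Mount [1]. *For $\delta\in(0,1]$, the unit ball of any norm on $\mathbb R^d$ is covered by at most $C\delta^{-(d-1)/2}$ centrally symmetric convex bodies whose threefold dilations about their centers lie in $B(0,1+\delta)$.* Our Euclidean results do not depend on this theorem.

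**Lemma 3.3.** *For every norm, $|E_t|\le Ct^{-(d-1)/2}\,\theta|P||\mathcal B|$.*

*Proof.* Apply the covering theorem with $\delta=t/2$, and assign each edge to a body containing its direction. Consider the edges assigned to one body. For any two of their directions $u,u_0$, the vector $2u-u_0$ lies in the threefold dilation. By Lemma 3.2 and (6), each of these edges has a row of size at most $a$ or a column of size at most $a'$.

Each ball belongs to at most $a$ edges of the first kind. Each point belongs to at most $a'$ edges of the second kind, because the column of a shortest one contains them all. So each body receives at most $2\theta|P||\mathcal B|$ edges. ∎

In the Euclidean case, condition (7) forces rows and columns to spread along nearly orthogonal subspaces. Balancing the dimensions of these subspaces produces $\kappa_d$.

**Lemma 3.4.** *For the Euclidean norm, $|E_t|\le Ct^{-\kappa_d}\log(4/t)\,\theta|P||\mathcal B|$.*

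*Proof.* Set $\gamma=1/(12d)$ and $\tau=t/18$. Partition the unit sphere into at most $C$ sets of diameter at most $\gamma$. It suffices to count the edges whose directions lie in one of these sets. Rows and columns are taken among these edges.

Fix a unit vector $\omega_0$ in that set. Any two directions satisfy $\langle u-u',u+u'\rangle=0$, and hence
$$|\langle u-u',\omega_0\rangle|\le\gamma\|u-u'\|.\tag{9}$$

*Step 1: rich cells.* Let $\Omega=-\Omega$ be a $\gamma/2$-net of the unit sphere with $|\Omega|\le C$. A *cell* with *axis* $\omega\in\Omega$ is a ball $B(\lambda\omega,\gamma\lambda)$, where $\lambda=2(1-\gamma/2)^i\ge\tau$ for an integer $i\ge0$. There are $M\le C\log(4/t)$ cells, and they cover $\{\alpha:\tau\le\|\alpha\|\le2\}$.

A cell is *row-rich* for $e$ if it contains $u(e')-u(e)$ for more than $a$ edges $e'$ in the row of $e$. It is *column-rich* for $e$ if it does so for more than $a'$ edges in the column of $e$. By (9), the axis $\omega$ of any rich cell satisfies
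$$|\langle\omega,\omega_0\rangle|\le\gamma(1+\gamma)+\gamma\le3\gamma.\tag{10}$$

Suppose that $B(\lambda\omega,\gamma\lambda)$ is row-rich and $B(\lambda'\omega',\gamma\lambda')$ is column-rich for the same edge. For the two corresponding sets of edges, the left side of (7) is at most
$$\lambda\lambda'\big(\langle\omega,\omega'\rangle+2\gamma+9\gamma^2\big).$$
By (6) these sets are not linked, so this quantity is positive. Therefore
$$\langle\omega,\omega'\rangle>-3\gamma.\tag{11}$$

*Step 2: two subspaces.* The *type* of an edge is the set of axes of its row-rich cells. There are at most $2^{|\Omega|}\le C$ types, so it suffices to count the edges of one type $\Sigma$. Rows, columns and richness keep their meaning from Step 1.

Choose a maximal family $\omega_1,\dots,\omega_k$ in $\Sigma\cap(-\Sigma)$ whose pairwise inner products have absolute value at most $1/(2d)$. Possibly $k=0$. By (10), the family keeps this property when $\omega_0$ is added. By Gershgorin's theorem, any $d+1$ or fewer of these vectors have a Gram matrix with all eigenvalues at least $\frac12$. Hence $k\le d-1$, and
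$$V=\operatorname{span}(\omega_1,\dots,\omega_k),\qquad W=\operatorname{span}(\omega_0,\dots,\omega_k)^\perp$$
have dimensions $k$ and $k'=d-1-k$. Let $\pi_V,\pi_W$ be the orthogonal projections onto them.

By maximality, $\|\pi_V\omega\|\ge1/(2d)=6\gamma$ for every $\omega\in\Sigma\cap(-\Sigma)$.

Now let $\omega'$ be the axis of a column-rich cell of an edge of type $\Sigma$. Applying (11) to $\pm\omega_i$, and (10) for $i=0$, gives $|\langle\omega',\omega_i\rangle|\le3\gamma$ for $0\le i\le k$. By the eigenvalue bound, the projection of $\omega'$ onto $W^\perp$ has squared norm at most $18d\gamma^2\le1/16$. In particular $\|\pi_W\omega'\|\ge6\gamma$.

Passing from the axes to the cells, we obtain
$$\|\pi_V\alpha\|\ge\gamma\|\alpha\|\quad\text{on every cell with axis in }\Sigma\cap(-\Sigma),\tag{12}$$
$$\|\pi_W\alpha\|\ge\gamma\|\alpha\|\quad\text{on every column-rich cell of an edge of type }\Sigma.\tag{13}$$

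*Step 3: every edge is light on one side.* Put
$$h=\tau^{k'/(d-1)},\qquad h'=\tau^{k/(d-1)}.$$
Both lie in $[\tau,1]$, and $hh'=\tau$. Call $e$ *row-light* if at most $a$ edges of its row have direction within $h$ of $u(e)$. Define *column-light* in the same way, with the column, $a'$ and $h'$.

For these two sets of nearby edges, the left side of (7) is at most $hh'+8hh'=t/2$. They are therefore linked. By (6), every edge is row-light or column-light.

*Step 4: counting row-light edges.* Partition the unit ball of $V$ into at most $Ch^{-k}$ pieces of diameter at most $\gamma h$. Let $F$ be the set of row-light edges of type $\Sigma$ that have a given ball and have $\pi_Vu(e)$ in a given piece.

For $e,e'\in F$, call $e'$ *exceptional for $e$* if $\alpha=u(e')-u(e)$ has norm at most $h$, or lies in some cell that is not row-rich for $e$. Each $e$ has at most $(M+1)a$ exceptional edges.

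Suppose that neither of $e,e'$ is exceptional for the other. Then $\|\alpha\|>h$, so $\alpha$ lies in a cell $Q$. This cell is row-rich for $e$, and $-Q$ is row-rich for $e'$. Its axis is thus in $\Sigma\cap(-\Sigma)$. By (12), $\|\pi_V\alpha\|>\gamma h$, which contradicts the diameter of the piece.

In every ordered pair, one edge is therefore exceptional for the other. This gives $|F|^2\le2|F|(M+1)a$. Summing over balls and pieces, there are at most $CMh^{-k}a|\mathcal B|$ row-light edges of type $\Sigma$.

*Step 5: counting column-light edges.* Partition the unit ball of $W$ into at most $C(h')^{-k'}$ pieces of diameter at most $\gamma h'$. Let $F'$ be the set of column-light edges of type $\Sigma$ that have a given point and have $\pi_Wu(e)$ in a given piece.

The column of a shortest $e\in F'$ contains $F'$. By (13), each difference $u(e')-u(e)$ with $e'\in F'$ has norm at most $h'$ or lies in a cell that is not column-rich for $e$. Hence $|F'|\le(M+1)a'$. There are thus at most $CM(h')^{-k'}a'|P|$ column-light edges of type $\Sigma$.

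Since $h^{-k}=(h')^{-k'}=\tau^{-kk'/(d-1)}\le\tau^{-\kappa_d}$, the lemma follows. ∎

*Proof of Lemma 3.1.* Every edge satisfies $\rho\ge(1+m)\ell$. The edges with $\rho<3\ell$ are covered by the sets $E_t$ with $t=m(3/2)^i<2$, $i\ge0$. There are at most $C\log(2/m)$ such sets, and Lemma 3.3 or Lemma 3.4 bounds each of them.

Among the edges with $\rho\ge3\ell$, define rows as before, and define columns by comparing radii instead of lengths. The row and the column of $(x,(y,\rho))$ are linked through $z=x$, because
$$\|x_1-x\|+\|x-y_2\|\le2\rho/3+\rho_2/3\le\rho_2.$$
The count in the proof of Lemma 3.3 bounds the number of these edges by $2\theta|P||\mathcal B|$. ∎

### 3.2 Upper bounds

We first analyze the verification of a fixed level.

**Proposition 3.5.** *Let $\varepsilon,\eta\in(0,\varepsilon_0]$ and $v\ge\max f+\varepsilon+5\eta$. Then Verify$(v,\eta)$ reaches $P=\emptyset$ within $C\log^5(2\varepsilon_0/\eta)\,H_\kappa(f,\varepsilon)$ queries. At that time, $\widehat f\le v$ on $\mathcal X$.*

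*Proof.* A point deleted from $P$ satisfies $\widehat f\le v-\eta$. Every point of $\mathcal X$ is within $\eta$ of $G$, so the last claim holds.

Put $\Lambda=\log(2\varepsilon_0/\eta)$. A volume argument gives $|G|\le(1+2\varepsilon_0/\eta)^d$, so $|P|,|\mathcal C|\le2^{C\Lambda}$. Fix a cover $(y_i,m_i)$ as in the definition of $H_\kappa(f,\varepsilon)$, with cost $H=\sum_im_i^{-\kappa}$. Write $r_i=\Delta(y_i)+\varepsilon\le2\varepsilon_0$.

We round each ball of this cover to a candidate $b_i=(y_i',\rho_i,m_i')$. Choose $y_i'\in G$ within $\eta$ of $y_i$. Let $\rho_i$ be the multiple of $\eta$ in $[r_i+2\eta,r_i+3\eta)$. Let $m_i'$ be the largest power of two not exceeding $(\eta+m_ir_i)/\rho_i<1$. Then $\rho_i\le5\varepsilon_0$, and
$$m_i'\ge\max\Big\{\frac{m_i}6,\frac{\eta}{10\varepsilon_0}\Big\},\qquad(1-m_i')\rho_i\ge(1-m_i)r_i+\eta,\qquad\rho_i\le r_i+3\eta\le r(y_i').$$
Since $r$ is $1$-Lipschitz, the last inequality shows that $b_i$ is never deleted. The middle one shows that the balls $B(y_i',(1-m_i')\rho_i)$ cover $\mathcal X$. So the algorithm never gives up, and the candidate $b$ chosen in step 2 satisfies
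$$|P|\le\sum_iw(b_i)\le m^\kappa w(b)\sum_i(m_i')^{-\kappa}\le6^\kappa H\,m^\kappa\,2^{j+1}.$$
Lemma 3.1 applies to $P$ and $\mathcal B_{m,j}$ with $p\ge2^j/|P|\ge c\,m^{-\kappa}/H$. It yields
$$\theta(P,\mathcal B_{m,j})\ge\theta_0:=\frac{c}{H\Lambda^2}.$$

If $r(z)\ge\varrho$, the query deletes at least a fraction $\theta_0$ of $P$. If $r(z)<\varrho$, it deletes at least a fraction $\theta_0$ of $\mathcal B_{m,j}$.

Regard $\mathcal B_{m,j}$ as defined at all times, for each of the at most $C\Lambda^2$ pairs $(m,j)$. Loads never increase, so these sets and $P$ only shrink. Each of them can lose a fraction $\theta_0$ at most $C\Lambda/\theta_0$ times before it is empty. The number of queries is therefore at most $C\Lambda^3/\theta_0=C\Lambda^5H$. Take the infimum over covers. ∎

**Theorem 3.6.** *Under Assumption 1.1, for every search algorithm $A_0$, Algorithm 2 is certified and satisfies (3) for every $\varepsilon\in(0,\varepsilon_0)$. The constant $C$ depends only on $d$.*

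*Proof.* The certificate (1) is valid, and additional evaluations can only decrease it. Hence (2) gives $\sigma(A,f,\varepsilon)\le4S_{\rm C}(f,\varepsilon)$.

Call a cycle *late* if its index is at least $\zeta(A_0,f,\varepsilon/8)$ and the certificate at its end exceeds $\varepsilon$. After step 3 of a late cycle, we have $\bar\xi>\varepsilon$, $\xi>\frac34\bar\xi$ and $f^\star\ge\max f-\varepsilon/8$.

Since $\max\widehat f$ never increases, $f^\star+\xi\le\bar f+\bar\xi$. Thus $f^\star<\bar f+\bar\xi/4$, and so $\max f<\bar f+3\bar\xi/8$. The level of the current run of Verify therefore satisfies
$$v=\bar f+\frac{\bar\xi}2>\max f+\frac{\bar\xi}{16}+5\cdot\frac{\bar\xi}{80}.$$
By Proposition 3.5 with accuracy $\bar\xi/16\ge\varepsilon/16$, this run succeeds within
$$T=C\log^5(2\varepsilon_0/\varepsilon)\,H_\kappa(f,\varepsilon/16)$$
queries. It has not yet succeeded, since that would give $\xi\le\bar\xi/2$. So it makes a query in this cycle.

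Each run thus accounts for at most $T$ late cycles. Each restart multiplies $\bar\xi$ by at most $\frac34$, so at most $C\log(2\varepsilon_0/\varepsilon)$ runs have $\bar\xi>\varepsilon$. This bounds the number of late cycles and proves (3). ∎

For a randomized $A_0$, the theorem holds for every seed. For example, if $\mathcal X$ has nonempty interior, uniform sampling gives an expected search term of $\operatorname{vol}(\mathcal X)/\operatorname{vol}\{\Delta\le\varepsilon/8\}$.

Combining (3) with (4) gives a comparison with the smallest cover.

**Corollary 3.7.** *In the setting of Theorem 3.6,*
$$\sigma(A,f,\varepsilon)\le4\zeta(A_0,f,\varepsilon/8)+C\,(\varepsilon_0/\varepsilon)^{\kappa}\log^6(2\varepsilon_0/\varepsilon)\,N(f,\varepsilon/32).$$

### 3.3 Optimality

We start from the standard covering bound (see [7, 13]).

**Lemma 3.8.** *Every certified algorithm $A'$ satisfies $\sigma(A',f,\varepsilon)\ge\max\{\zeta(A',f,\varepsilon),\,N(f,\varepsilon)-1\}$.*

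*Proof.* The first bound follows from the definitions. For the second, suppose that $\xi_n\le\varepsilon$, and put $x_{n+1}=x_n^\star$. The $1$-Lipschitz function $\widehat f_{n+1}$ agrees with $f$ at $x_1,\dots,x_{n+1}$, so the certificate must be valid for it. Hence $\widehat f_{n+1}\le\max f+\varepsilon$ on $\mathcal X$. This says that the $n+1$ exclusion balls cover $\mathcal X$. ∎

**The Euclidean plane.** Here $\kappa=0$. The two terms of Corollary 3.7 then correspond to the two lower bounds of Lemma 3.8, for every $f$ and with no condition on $\mathrm{Lip}(f)$. The comparison loses logarithms in the number of queries and a constant factor in the accuracy.

**Higher dimensions.** For $d\ge3$, the polynomial factor in Corollary 3.7 is necessary even when a maximizer is known.

**Theorem 3.9.** *Let $d\ge3$, let the norm be Euclidean, and let $\mathcal X=B(0,1)$. For every $\varepsilon\in(0,c]$, there is a family of $1$-Lipschitz functions with a common maximizer and with $N(f,0)\le2$, such that every certified algorithm $A'$, possibly randomized, has*
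$$\mathbb E\,\sigma(A',f,\varepsilon)\ge c\,\varepsilon^{-\kappa_d}$$
*for some $f$ in the family.*

On this family, a search algorithm that recommends the common maximizer has $\zeta=1$. Also $H_s(f,\varepsilon/16)\le C\varepsilon^{-s}$ for $s\le\kappa_d$, by (4). So the exponent $\kappa_d$ cannot be lowered in (3) or in Corollary 3.7, whatever power of the logarithm is allowed.

*Proof.* Let $k=\lfloor(d-1)/2\rfloor$ and $k'=d-1-k$, so that $kk'/(d-1)=\kappa_d$. Write $\mathbb R^d=\mathbb R^{k+1}\times\mathbb R^{k'}$. Let $Z$ be the unit sphere of the first factor, and let $\delta(x)=\operatorname{dist}(x,Z)$. Put
$$\beta=2\varepsilon^{2k/(d-1)}\le1,\qquad g=-(1-\beta)\delta.$$
For $w\in\mathbb R^{k'}$ with $\|w\|\le\frac12$, set $\rho_w=(1-\|w\|^2)^{-1/2}$ and $y_w=(0,\rho_ww)\in\mathcal X$. Define
$$f_w(x)=\min\{g(x),\ \|x-y_w\|-\rho_w,\ \|x+y_w\|-\rho_w\}.$$
Every point of $Z$ is at distance $\rho_w$ from $\pm y_w$. So $f_w$ is $1$-Lipschitz and attains its maximum $0$ on all of $Z$. Since $1+\|y_w\|^2=\rho_w^2$, the two balls $B(\pm y_w,\rho_w)$ cover $\mathcal X$. As $f_w(\pm y_w)\le-\rho_w$, we get $N(f_w,0)\le2$.

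*The function $g$ has no small cover.* Suppose that the exclusion ball of $g$ at $x=(x',x'')$ contains some $z\in Z$. Its radius is $(1-\beta)\delta(x)+\varepsilon$, so $\delta(x)\le\varepsilon/\beta\le\frac12$ and $\|x'\|\ge\frac12$. With $z_x=(x'/\|x'\|,0)$,
$$\|x'\|\,\|z-z_x\|^2=\|x-z\|^2-\delta(x)^2\le2\varepsilon\delta(x)+\varepsilon^2\le3\varepsilon^2/\beta.$$
Thus $\|z-z_x\|\le\sqrt3\,\varepsilon^{k'/(d-1)}$. Covering the $k$-dimensional sphere $Z$ therefore requires $N(g,\varepsilon)\ge c\,\varepsilon^{-\kappa_d}$ balls.

*A query rarely distinguishes $f_w$ from $g$.* Fix $x\notin Z$ and a nearest point $z\in Z$, and let $u=(x-z)/\delta(x)$. The unit vector $\nu=(y_w-z)/\rho_w$ satisfies
$$\|x-y_w\|-\rho_w\ge\langle y_w-x,\nu\rangle-\rho_w=-\delta(x)\langle u,\nu\rangle.$$
If the left side is smaller than $g(x)$, then $\langle u,\nu\rangle>1-\beta$, that is, $\|u-\nu\|<\sqrt{2\beta}$. The last $k'$ coordinates of $\nu$ form the vector $w$, so this confines $w$ to a ball of radius $\sqrt{2\beta}$. The same argument applies to $-w$, and $f_w=g$ on $Z$. For $w$ uniform in its ball and every fixed $x\in\mathcal X$, we conclude that
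$$\mathbb P\big(f_w(x)\neq g(x)\big)\le C\beta^{k'/2}\le C\varepsilon^{\kappa_d}.$$

Fix the seed of $A'$, and let $T=\lfloor c\,\varepsilon^{-\kappa_d}\rfloor$ with $c$ small. By Lemma 3.8, $\sigma(A',g,\varepsilon)>T$. With probability at least $\frac12$, the function $f_w$ agrees with $g$ at the first $T$ queries that $A'$ makes on $g$. In that event $\sigma(A',f_w,\varepsilon)>T$. Averaging over $w$ and the seed completes the proof. ∎

**The search term.** A small cover does not make a maximizer easy to find.

**Proposition 3.10.** *Let $d\ge2$, let the norm be Euclidean, let $\mathcal X=B(0,1)$, and let $\varepsilon\in(0,c]$. For every algorithm $A'$, possibly randomized, some $1$-Lipschitz $f$ with $N(f,0)=1$ has $\mathbb E\,\zeta(A',f,\varepsilon)\ge c\,\varepsilon^{-(d-1)}$.*

*Proof.* Let $g(x)=\min\{\|x\|-1,-2\varepsilon\}$. For a unit vector $z$, put $f_z(x)=\max\{g(x),-\|x-z\|\}$. Then $\max f_z=0$ and $f_z(0)=-1$, so $N(f_z,0)=1$.

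Since $-\|x-z\|\le\|x\|-1$, we have $f_z=g\le-2\varepsilon$ outside $B(z,2\varepsilon)$. Draw $z$ uniformly and fix the seed. With probability at least $1-CT\varepsilon^{d-1}$, this ball contains none of the first $T$ queries and recommendations made on $g$. In that event $\zeta(A',f_z,\varepsilon)>T$. Take $T=\lfloor c\,\varepsilon^{-(d-1)}\rfloor$ and average. ∎

### 3.4 Covering representation of $S_{\rm C}$

We now express the bound (2) on the scale of the quantities $H_s$.

**Proposition 3.11.** *Under Assumption 1.1, for $\varepsilon\in(0,\varepsilon_0)$,*
$$c\,S_{\rm C}(f,\varepsilon)\le H_{d-1}(f,\varepsilon)\le H_{d-1}(f,\varepsilon/16)\le C\,S_{\rm C}(f,\varepsilon).$$

*Proof.* Each term of (2) has the form $\mathcal N(Y,a)$, where $a\le\Delta+\varepsilon\le3a$ on $Y$.

The set $Y$ is covered by $\mathcal N(Y,a/32)\le C\mathcal N(Y,a)$ balls of radius $a/32$ centered in $Y$. On $Y$ we have $\frac12(\Delta+\varepsilon/16)\ge a/32$. Giving all these centers margin $\frac12$ proves the last inequality. The middle one is monotonicity.

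For the first inequality, consider one ball $B(y,(1-m)R)$ of a cover, where $R=\Delta(y)+\varepsilon$. If it contains $x\in Y$, then
$$|\Delta(x)+\varepsilon-R|\le\|x-y\|\le(1-m)R.$$
Hence $mR/3\le a\le2R$ and $R-3a\le\|x-y\|\le R$. By comparing volumes, this shell contains at most $C(R/a)^{d-1}$ points that are $a$-separated.

At most three terms of (2) have $a$ in any given interval $[2^i,2^{i+1})$. The ball therefore contributes at most $Cm^{-(d-1)}$ to all terms together. Summing over the cover concludes the proof. ∎

The gain in (3) already appears for a linear function.

**Proposition 3.12.** *Let $\mathcal X=[0,1]^d$ with the Euclidean norm, let $f(x)=-x^{(1)}$ be minus the first coordinate, and let $\varepsilon\in(0,1)$. Start PS at a maximizer and take $A_0=\mathrm{PS}$. Then*
$$\sigma(\mathrm{PS},f,\varepsilon)\ge c\,\varepsilon^{-(d-1)},\qquad\sigma(A,f,\varepsilon)\le C\,\varepsilon^{-(d-1)/2-\kappa_d}\log^6(2/\varepsilon).$$

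In the plane, the cost falls from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$, up to logarithms.

*Proof.* A grid of mesh $c\sqrt\varepsilon$ on the face $x^{(1)}=1$ gives $N(f,\varepsilon/32)\le C\varepsilon^{-(d-1)/2}$. Corollary 3.7 yields the upper bound.

When PS certifies accuracy $\varepsilon$, the exclusion balls at its queries cover the face $x^{(1)}=0$. A query with gap $\Delta$ meets the hyperplane of this face in a disc of radius $(2\Delta\varepsilon+\varepsilon^2)^{1/2}$.

For $i<j$, we have $f(x_i)+\|x_j-x_i\|\ge\widehat f_{j-1}(x_j)\ge\max f$. As observed in [3], the queries with gap in $(a,2a]$ are therefore $a$-separated. There are at most $Ca^{-(d-1)}$ of them. For $a\ge\varepsilon$, they cover a part of the face of area at most $C(\varepsilon/a)^{(d-1)/2}$.

Sum this over $a=2^iD\varepsilon$, $i\ge0$, where $D$ is a large constant depending on $d$. The queries with gap above $D\varepsilon$ then cover at most half of the face. Each remaining query covers area at most $C\varepsilon^{d-1}$, which proves the lower bound. ∎

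## 4 Related works

**Certified Lipschitz optimization.** Certification by exclusion balls goes back to Evtushenko [6]. In dimension one, Hansen, Jaumard and Lu [7] showed that PS uses at most $4n_B+1$ evaluations, where $n_B$ is the size of a best cover. Corollary 3.7 and Theorem 3.9 address the corresponding comparison in higher dimensions. Bouttier et al. [3] proved (2), under the weaker assumptions of a compact domain and Lipschitzness around a maximizer. Our improved term needs a convex domain and a globally Lipschitz function.

**Instance-dependent lower bounds.** Bachoc, Cesari and Gerchinovitz [2] related $S_{\rm C}$ to $\int(\Delta+\varepsilon)^{-d}$. They proved a lower bound that loses a logarithm and a factor $(1-\mathrm{Lip}(f))^d$. They also observed that a cone can be certified with two queries, and Proposition 3.10 perturbs that example.

Zhao [13] removed the logarithm and found the sharp order $(1-\mathrm{Lip}(f))^{d-1}$ of the remaining factor. The shell count in Proposition 3.11 parallels his ball-integral estimate. His sharpness examples allow algorithms designed for the given function, whereas Theorem 3.6 uses one algorithm for all functions.

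**Sources of the techniques.** Algorithm 1 combines greedy weighted set cover [5] with the elimination of hypotheses used in query learning [8]. Steps 2, 4 and 5 of Lemma 3.4 adapt the cone criterion for Lipschitz graphs [10] and the idea of its one-sided variants [9]. Lemma 3.1 is related to incidence bounds for points and balls, such as those of Chan and Har-Peled [4]. It differs from them in assuming a margin, in being linear in the density of incidences, and in producing an intermediate ball.

**What remains open.** Our lower bound uses the Euclidean ball. It shows that $\kappa_d$ is the best Euclidean exponent valid for all convex domains. We have not determined the best exponent for each individual domain or for other norms, nor the best power of the logarithm.
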